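# The Limits of Price Discrimination under Price-Difference and Price-Ratio Caps

Claude

*Autonomous unpublished manuscript*

## Abstract

A regulator can restrain personalized pricing by capping the difference or the ratio between a monopoly's highest and lowest prices. The effect of such a cap depends on the firm's consumer data, which the regulator rarely sees. We determine every pair of consumer and producer surplus that can result from some data and some optimal compliant pricing strategy. The characterization covers a single-product monopoly with constant marginal cost, any distribution of willingness to pay with finite mean, and a class of caps containing both instruments. It consists of three inequalities, one of which is computed from a scalar integral equation. As a consequence, we obtain the exact consumer surplus and total surplus that a cap guarantees. Both guarantees weakly improve as the cap tightens. Every ratio cap can be replaced by a difference cap with the same guarantees and weakly higher profit for all data. When the revenue curve has a unique, smooth, nondegenerate maximum, a cap of small width $\eta$ can move consumer surplus by order $\sqrt\eta$ in either direction, although it moves it by only $O(\eta)$ under perfect information.

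## 1 Introduction

A cap on the spread of personalized prices is an attractive policy instrument. It can be audited from prices alone, and it leaves the price level to the firm. Xu et al. [2022] proposed two such caps, the $\epsilon$-difference and $\gamma$-ratio constraints, and analyzed them for a monopoly that knows each consumer's willingness to pay. Under regularity or hazard rate conditions, they showed that a tighter cap raises consumer surplus and lowers total surplus, and that the difference cap gives the better trade-off.

Real firms have imperfect data, of a kind that the regulator does not know. Without regulation, the consequences are described by the surplus triangle of Bergemann, Brooks, and Morris [2015]: depending on the data, any division of surplus can occur in which consumers get a nonnegative amount and the firm gets at least its uniform-pricing profit. To evaluate a cap, one needs to know which of these outcomes survive it.

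The difficulty is that a cap ties the market segments together. The firm chooses one band of prices for all of them, and moving the band upward gains revenue in some segments and loses it in others. An outcome must withstand every such move, each followed by optimal repricing of every segment.

In this paper, we solve this problem for every value distribution with finite mean. As in Bergemann et al. [2015], an outcome counts as attainable if it results from some segmentation and some optimal strategy of the firm. There are four main results.

1. **The attainable set (Theorem 4.1).** We characterize the outcomes attainable with each price band. The new ingredient is the least total discount that high-value consumers must receive if the firm is not to move the band upward. It is the initial value of the least solution of a scalar integral equation.
2. **Exact guarantees (Theorem 4.2).** The lowest attainable consumer surplus and total surplus have closed forms. Both weakly increase as the cap tightens.
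3. **A square-root law (Theorem 4.4).** If revenue has a unique, smooth, nondegenerate maximum, a cap of small width $\eta$ allows consumer surplus to differ from its uniform-pricing level by order $\sqrt\eta$. We give the sharp constant, which does not depend on tie-breaking.
4. **Difference versus ratio (Theorem 4.5).** The advantage of the difference cap needs neither regularity nor perfect information. It also holds when the cap is chosen without knowledge of the data.

For policymakers, the main lesson is that perfect information is not a conservative benchmark. With linear demand, allowing a spread of 2% of the uniform price costs consumers about 2% of their surplus if the firm knows everything. It can cost them about 28% if the firm knows less. The guarantee that holds for all data is nevertheless easy to compute from aggregate demand.

## 2 Related works

**Fair regulation of personalized pricing.** We study the instruments of Xu et al. [2022], whose model is the case of a fully revealing signal. Kallus and Zhou [2021], Cohen et al. [2022], and Das et al. [2022] study fairness constraints for given groups or features, and Yang et al. [2024] study price-gap regulation in a duopoly. Aguirre et al. [2010] use a price-difference constraint as an analytical device for two given markets. Strack and Yang [2025] require equal price distributions across protected groups and examine which welfare outcomes remain feasible. That constraint does not limit the spread of prices.

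**Welfare across all segmentations.** Our question and solution concept follow Bergemann et al. [2015], and Lemma A.3 is an explicit version of their efficient, profit-preserving splitting of a market. Later work considers fairness among consumers [Banerjee et al., 2024], privacy constraints [Fallah et al., 2024], and an unknown market [Tekdir, 2026].

**Interval regulation.** The closest work is Munagala, Shen, and Xu [2024]. For finitely many values and a price interval fixed by the regulator, they show that the attainable set is a triangle in two models. In the active model the firm must price inside the interval. In the passive model it is unconstrained, and the segmentation must induce it to do so. In both, the firm's problem separates across segments. Under a difference or ratio cap the firm chooses the interval, so this separation fails. The attainable set can then even be disconnected (Section 5).

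## 3 Preliminaries

### 3.1 Notations

A monopoly sells one product to a unit mass of consumers with unit demand. A consumer's value $V\ge0$ has distribution $F$, and she buys if her price is at most $V$. The marginal cost is zero. A cost $c>0$, with prices at least $c$, is covered by replacing $V$ with $(V-c)^+$ and prices with margins. Define

$$
S(x)=\mathbb P[V\ge x],\quad R(x)=xS(x),\quad W(x)=\mathbb E\big[V\,\mathbb I[V\ge x]\big],\quad C(x)=W(x)-R(x).
$$

Thus $R$, $W$, and $C$ are the producer, total, and consumer surplus at a uniform price $x$.

Our only standing assumption on $F$ is $0<\mathbb E[V]<\infty$. Atoms and unbounded support are allowed. The function $R$ is upper semicontinuous and vanishes at infinity, so $\pi^*=\max R>0$ exists.

### 3.2 Caps and consumer data

**Definition 3.1 (Cap).** A cap is a continuous, strictly increasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(l)\ge l$. A firm complies if all its prices lie in one band $[l,\varphi(l)]$, whose floor $l$ it chooses. We write $\psi=\varphi^{-1}$.

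The $\epsilon$-difference cap is $\varphi(l)=l+\epsilon$, and the $\gamma$-ratio cap is $\varphi(l)=\gamma l$.

**Definition 3.2 (Segmentation).** A segmentation is a signal $\sigma$ in a standard Borel space, jointly distributed with $V$. Equivalently, it is a decomposition $F=\int\mu_\sigma\,m(d\sigma)$ into finite measures, called segments. We write $R_\sigma(x)=x\,\mu_\sigma[x,\infty)$.

The firm knows the segmentation and observes each consumer's signal. A strategy consists of a floor $l$ and a measurable price $P(\sigma)\in[l,\varphi(l)]$. It yields

$$
\mathrm{PS}=\mathbb E\big[P\,\mathbb I[V\ge P]\big],\qquad \mathrm{CS}=\mathbb E[(V-P)^+],\qquad \mathrm{TS}=\mathrm{CS}+\mathrm{PS}.
$$

A strategy is optimal if it maximizes PS over both the floor and the prices. One exists, because the best profit with floor $l$ is upper semicontinuous in $l$ and at most $W(l)$. Adding independent randomization to the signal does not change the optimal profit.

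**Definition 3.3 (Attainability).** A pair $(\mathrm{CS},\mathrm{PS})$ is attainable with floor $l$ if it results from some segmentation and some optimal strategy with floor $l$. It is attainable if it is attainable with some floor.

A perfectly informed firm with floor $l$ earns

$$
\Pi(l)=W(l)-C(\varphi(l))=R(l)+\int_l^{\varphi(l)}S(x)\,dx. \tag{1}
$$

## 4 Impacts of the caps under arbitrary consumer data

Section 4.1 characterizes the attainable set. Section 4.2 derives the guarantees of a cap, Section 4.3 treats tight caps, and Section 4.4 compares the two instruments. All proofs are in Appendix A.

### 4.1 The attainable set

Fix a floor $l$ and a profit level $\pi\ge\pi^*$. Put $u=\varphi(l)$ and $q=S(u)$, and call consumers with $V\ge u$ *high*. Let $M(a)=\max_{a\le y\le u}R(y)$ for $a\le u$, and $M(a)=0$ for $a>u$. Define

$$
\begin{aligned}
L(a)&=\min\{W(l)-W(a),\ \pi-M(a)\}, && a\ge l,\\
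J(t)&=\max_{x\ge u}\{R(x)-R(u)-t(x-u)-L(\psi(x))\}, && 0\le t\le q,\\
\Gamma(z)&=\min\{\delta\in[0,u-l]: W(u-\delta)-W(u)\ge z\}, && 0\le z\le\infty,
\end{aligned}
$$

with $\min\emptyset=\infty$.

Here $L(a)$ bounds the revenue lost by raising the floor to $a$. The function $J(t)$ measures the net gain from moving the band when a mass $t$ of high consumers does not contribute to that gain. Finally, $\Gamma(z)$ is how far below $u$ one must go to collect consumers of total value $z$.

The function $L$ is nondecreasing and left-continuous, with $L(l)=0$. Hence the maximum defining $J$ exists, and $J\ge0$.

**Definition 4.1 (Required discount).** Let $d:[0,q]\to[0,\infty]$ be the least solution of

$$
d(t)=\int_t^q\Gamma\big(J(s)+d(s)\big)\,ds. \tag{2}
$$

The required discount is $K(l,\pi)=d(0)$.

Since $\Gamma$ is nondecreasing and left-continuous, iterating the right side of (2) from $d_0=0$ gives an increasing sequence that converges to the least solution.

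**Theorem 4.1.** *Let $F$ have finite positive mean and let $\varphi$ be any cap. A pair $(\mathrm{CS},\pi)$ is attainable with floor $l$ if and only if*

$$
\pi\ge\pi^*\qquad\text{and}\qquad C(\varphi(l))+K(l,\pi)\ \le\ \mathrm{CS}\ \le\ W(l)-\pi. \tag{3}
$$

*Remark.* With $K$ omitted, the three inequalities are elementary necessary conditions. The theorem says that the firm's freedom to move the band has exactly one further effect, the term $K$. If $F$ is supported in $[0,\varphi(0)]$, then $l=0$ gives the triangle of Bergemann et al. [2015].

*Remark.* Suppose $R$ is quasiconcave, as it is for regular distributions. For $y\le u\le x$ we have $\min\{R(y),R(x)\}\le R(u)$, and so $R(x)-R(u)\le\pi-R(y)$. The second term of $L$ can then be dropped without changing $J$. Thus $K$ does not depend on $\pi$, and the attainable set is a union of right triangles, at most one for each floor.

### 4.2 Guarantees on consumer surplus and total surplus

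**Theorem 4.2.** *Under the assumptions of Theorem 4.1, the attainable profits form the interval $[\pi^*,\max\Pi]$. For $\pi$ in this interval, let $l_\pi=\max\{l:\Pi(l)\ge\pi\}$. The least consumer surplus attainable with profit $\pi$ is $C(\varphi(l_\pi))$. In particular, with $\bar u=\varphi(l_{\pi^*})$, the minima over all attainable outcomes are*

$$
\min\mathrm{CS}=C(\bar u),\qquad \min\mathrm{TS}=\pi^*+C(\bar u).
$$

*Both weakly increase when $\varphi$ decreases pointwise.*

*Remark.* Under perfect information and strong regularity, tightening a cap lowers total surplus [Xu et al., 2022]. There is no such conflict between the two guarantees.

For monotone hazard rate (MHR) distributions, which have log-concave $S$, the guarantee has a distribution-free form.

**Corollary 4.3.** *Suppose $S$ is log-concave, and let $p^*$ maximize $R$. Let $\lambda$ be the largest root of $(1+\lambda)e^{-\lambda}-e^{-\gamma\lambda}=e^{-1}$. Under the $\gamma$-ratio cap, every attainable outcome satisfies*

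$$
\mathrm{CS}\ge C(p^*)-\big(1-e^{1-\gamma\lambda}\big)\pi^*.
$$

*The bound is attained for exponential distributions.*

### 4.3 Tight caps

**Theorem 4.4.** *Suppose $R$ has a unique maximizer $p^*$, $S$ is twice continuously differentiable near $p^*$, and $\kappa=-R''(p^*)>0$. Consider difference caps or ratio caps of width $\eta=\varphi(p^*)-p^*$. As $\eta\downarrow0$, the supremum and infimum of attainable consumer surplus are*

$$
C(p^*)\pm(1+o(1))\sqrt{2S(p^*)^3\eta/\kappa}.
$$

*The same holds if we count only segmentations whose optimal prices are almost surely unique. Under perfect information, consumer surplus is $C(p^*)+O(\eta)$.*

*Remark.* Data that identify the consumers in a narrow window of values offer the firm a gain of order $\eta$ for placing its band there. Revenue is flat to first order at $p^*$, so this gain pays for a move of order $\sqrt\eta$.

### 4.4 $\epsilon$-difference cap vs $\gamma$-ratio cap

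**Theorem 4.5.** *Let $F$ have finite positive mean and let $\gamma\ge1$.*

1. *There is an $\epsilon$, depending only on $F$ and $\gamma$, such that the $\epsilon$-difference cap has the same two guarantees as the $\gamma$-ratio cap and gives weakly higher profit under every segmentation.*
2. *Fix a segmentation and an optimal strategy under the $\gamma$-ratio cap. For some $\epsilon$, an optimal strategy under the $\epsilon$-difference cap earns weakly more and offers every consumer a weakly lower price.*

## 5 Examples

**Linear demand.** Let $V$ be uniform on $[0,1]$. Uniform pricing gives $p^*=1/2$, $\pi^*=1/4$, and consumer surplus $1/8$. Under a small difference cap, a band with top $u\le1$ has $\Pi=u(1-u)+u\epsilon-\epsilon^2/2$. A perfectly informed firm chooses $u=(1+\epsilon)/2$, whereas Theorem 4.2 gives

$$
\bar u=\tfrac12\Big(1+\epsilon+\sqrt{2\epsilon-\epsilon^2}\Big).
$$

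Take $\epsilon=0.01$ and recall that $C(u)=(1-u)^2/2$. Consumer surplus is about $0.1225$ under perfect information and about $0.0901$ in the worst case. These are the losses of 2% and 28% quoted in Section 1.

**A disconnected attainable set.** Let $V$ equal $1,2,4$ with probabilities $\frac16,\frac13,\frac12$, and let $\epsilon=2$. Then $\pi^*=2$.

Floor $2$ has $K=0$ and gives the triangle with vertices $(0,2)$, $(\frac23,2)$, $(0,\frac83)$. By (3), other floors above $1$ add nothing. Floors below $1$ add nothing to floor $1$, since prices below $1$ are never optimal.

For floor $1$ we have $J(t)=(\frac13-t)^+$ and $\Gamma=1$ on $(0,\frac23]$. Hence $d=J$ and $K=\frac13$. Condition (3) becomes $\pi\ge2$ and $\frac56\le\mathrm{CS}\le\frac{17}6-\pi$.

The attainable set is therefore a triangle together with the isolated point $(\frac56,2)$, which is its only efficient outcome. The elementary bounds alone would permit efficient outcomes with any profit in $[2,\frac73]$.

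## 6 Conclusions

We have characterized the welfare outcomes of a single-product monopoly under difference and ratio caps, for all consumer data and all value distributions with finite mean. The perfect-information analysis can substantially overstate the protection that a tight cap provides. Its ranking of the two instruments is robust, and the exact guarantees of either instrument depend only on aggregate demand.

## A Omitted proofs

Consumers with value zero affect no payoff at any price, so we ignore them in the constructions.

### A.1 Proof of Theorem 4.1: necessity

Consider an optimal strategy with floor $l$, price $P$, and profit $\pi$. Uniform pricing is allowed, so $\pi\ge\pi^*$. Nobody with $V<l$ buys, so $\mathrm{CS}+\pi\le W(l)$.

Let $p:(0,q)\to[l,u]$ be the nondecreasing rearrangement of the prices paid by high consumers, and put $e(t)=\int_t^q(u-p(s))\,ds$. All high consumers buy, so $\mathrm{CS}\ge C(u)+e(0)$. It remains to show $e(0)\ge K(l,\pi)$, which is trivial if $q=0$.

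Fix $t\in(0,q)$. Using an independent coin to split ties, choose an event $E$ observable by the firm such that

$$
\{P>p(t)\}\subseteq E\subseteq\{P\ge p(t)\},\qquad \mathbb P[E^c,\ V\ge u]=t.
$$

Let $Z$ be the revenue earned on $E$. A buyer in $E$ who is not high has value in $[p(t),u)$. Therefore

$$
Z\le u(q-t)-e(t)+W(p(t))-W(u). \tag{4}
$$

Fix $x\ge u$, put $a=\psi(x)$, and let the firm move to the band $[a,x]$. On $E$ it charges $x$ and earns at least $R(x)-xt$. On $E^c$ it has two options.

- It can charge $\max\{P,a\}$. Only buyers with values in $[l,a)$ are lost, so it earns at least $\pi-Z-(W(l)-W(a))$.
- If $a\le u$, it can charge a price $y\in[a,u]$ with $R(y)=M(a)$. This price lies in the original band, so by optimality it would earn at most $Z$ on $E$. It therefore earns at least $M(a)-Z$ on $E^c$. If $a>u$, the lower bound $M(a)-Z\le0$ holds trivially.

The better option earns at least $\pi-Z-L(a)$. The deviation is not profitable, so $R(x)-xt-L(a)\le Z$. Combining this with (4), using $uq=R(u)$, and maximizing over $x$ gives

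$$
J(t)+e(t)\le W(p(t))-W(u).
$$

Thus $\Gamma(J(t)+e(t))\le u-p(t)$, and integration gives $e(t)\ge\int_t^q\Gamma(J+e)$. By induction, $e$ dominates every iterate of (2) starting from zero. Hence $e\ge d$. ∎

### A.2 Proof of Theorem 4.1: sufficiency

We need three lemmas.

**Lemma A.1 (Coupling).** *Let $\mu$ and $\hat\mu=\int\hat\mu_\sigma\,m(d\sigma)$ be finite measures on $[0,\infty]$ of equal mass, with $\mu[x,\infty]\le\hat\mu[x,\infty]$ for all $x$. Then $\mu=\int\mu_\sigma\,m(d\sigma)$, where $\mu_\sigma$ has the same mass as $\hat\mu_\sigma$ and $\mu_\sigma[x,\infty]\le\hat\mu_\sigma[x,\infty]$ for all $x$.*

*Proof.* The standard quantile coupling gives a Markov kernel that maps $\hat\mu$ to $\mu$ and never moves mass upward. Apply it to each $\hat\mu_\sigma$. ∎

**Lemma A.2 (Hiding).** *Suppose some consumers have been placed in segments with masses $n_\sigma$ and prices $p_\sigma$ at which they all buy. Put $r_\sigma=p_\sigma n_\sigma$. Let the finite measure $\mu$ on $(0,\infty)$ describe further consumers. Suppose that for each $y>0$ with $\mu[y,\infty)>0$,*

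$$
y\Big(\mu[y,\infty)+\int_{p_\sigma\ge y}n_\sigma\,dm\Big)\le\int_{p_\sigma\ge y}r_\sigma\,dm. \tag{5}
$$

*Then these consumers can be added to the segments so that none of them buys and $R_\sigma(y)\le r_\sigma$ for all $y\le p_\sigma$.*

*Proof.* Give segment $\sigma$ a measure of slots with density $r_\sigma/y^2$ on $(0,p_\sigma)$. Its mass in $[y,p_\sigma)$ is $r_\sigma/y-n_\sigma$. The aggregate slot measure is atomless and finite away from zero, and by (5) its tails dominate those of $\mu$. Keep the highest slots, up to the total mass of $\mu$, and apply Lemma A.1. ∎

**Lemma A.3 (Splitting).** *Let $\mu$ be a segment on $(0,\infty)$ with revenue function $R_\mu$. Suppose $r=R_\mu(p)>0$ and $R_\mu(y)\le r$ for $y\le p$. Then $\mu$ can be split into subsegments $j$, with nonnegative weights $w_j$ integrating to one, such that:*

1. *Subsegment $j$ has a price in $[\min\operatorname{supp}\mu,\,p]$, or equal to $p$, at which all its members buy and which earns $w_jr$.*
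2. *$R_j(y)\le w_jR_\mu(\max\{y,p\})$ for every $y$.*

*The splitting is measurable in $(\mu,p)$.*

*Proof.* Rank consumers by decreasing value, with ranks $n\in(0,\bar n]$. Let

$$
v(n)=\min\big\{p,\ \max\{y:\mu[y,\infty)\ge n\}\big\}.
$$

This function is left-continuous, and $nv(n)\le r$, with equality at $n_0=\mu[p,\infty)$. Define

$$
g(n)=\frac{v(n)}{r-nv(n)}\in[0,\infty],\qquad n_1=\inf\Big\{n\in[n_0,\bar n]:\int_n^{\bar n}g<\infty\Big\},
$$

and let $\alpha(n)=\exp(-\int_n^{\bar n}g)$ on $[n_1,\bar n]$. Either $\alpha(n_1)=0$ or $n_1v(n_1)=r$. Otherwise $n_1>n_0$, the function $g$ is integrable on $[n_1,\bar n]$, and it is bounded just to the left of $n_1$, contradicting the definition of $n_1$.

For $n\in(n_1,\bar n)$, indexed by Lebesgue measure, form a subsegment from mass $\alpha(n)$ at value $v(n)$ and $\alpha'(n)$ times the consumers ranked before $n$. Give it weight $\alpha'(n)$ and price $v(n)$. Form one more subsegment from $\alpha(n_1)$ times the consumers ranked up to $n_1$, with weight $\alpha(n_1)$ and price $v(n_1)$.

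The identity $\alpha(n)+\int_n^{\bar n}\alpha'=1$ shows that each consumer is used exactly once and that the weights integrate to one. Since $\alpha'=\alpha g$, subsegment $n$ earns $v(n)(\alpha(n)+n\alpha'(n))=\alpha'(n)r$. The last subsegment earns $\alpha(n_1)r$. In each subsegment a lower price earns less, and a higher price $y$ earns $w_jR_\mu(y)$. All the formulas are measurable in $(\mu,p)$. ∎

*Proof of sufficiency.* Write $K=K(l,\pi)$, and assume

$$
\pi\ge\pi^*,\qquad C(u)+K\le W(l)-\pi. \tag{6}
$$

Then $K<\infty$. Also $u>0$, since $u=0$ would give $C(u)=W(l)$. Steps 1–5 attain the lower endpoint in (3), and Step 6 attains the rest of the interval. If $q=0$, the family of segments in Steps 1 and 3 is empty.

**Step 1: Pool high consumers with lower-value buyers.** Put $H(x)=R(x)-L(\psi(x))$ for $x\ge u$. Let $k(t)$ be the least maximizer of $H(x)-tx$. Then $k$ is nonincreasing and bounded by $x_0=k(0)$.

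The convex Lipschitz function $J$ has subgradient $u-k(t)$ at $t$. Moreover $J(q)=0$, since $R(x)-R(u)\le q(x-u)$. Hence

$$
J(t)=\int_t^q(k(s)-u)\,ds. \tag{7}
$$

Put $z=J+d$ and $p(t)=u-\Gamma(z(t))$. Since $z$ is nonincreasing and $d(0)<\infty$, we have $p(t)\in[l,u]$ for all $t\in(0,q)$. By (2) and (7),

$$
z(t)=\int_t^q(k(s)-p(s))\,ds,\qquad z(0)\le W(l)-W(u), \tag{8}
$$

where the inequality follows by continuity from $\Gamma(z(t))<\infty$.

In fact $p(t)>0$. Otherwise $z(t)>W(y)-W(u)$ for every $y\in(0,u]$, so $z(t)\ge W(0)-W(u)$. As $p=0$ on $(0,t]$, we would get $z(0)\ge z(t)+ut$, contradicting (8).

For each $t\in(0,q)$, indexed by Lebesgue measure, create a segment with price $p(t)$. It contains a unit mass of high consumers, to be chosen in Step 3. It also contains mass $k(t)/p(t)-1$ of consumers with value $p(t)$, whom we call *anchors*. It earns $k(t)$, and no price in $[0,u]$ earns more.

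We check that these anchors are available. Their value-weighted mass is $(k(t)-p(t))\,dt=-dz(t)$. By the definition of $\Gamma$, the map $\zeta\mapsto u-\Gamma(\zeta)$ sends Lebesgue measure on $(0,W(l)-W(u))$ to $vF(dv)$ on $[l,u)$. The anchors are therefore exactly the highest consumers in $[l,u)$, up to total value $z(0)$.

Call the other consumers in $[l,u)$ *spare*. Their values are at most $p(t)$ for every $t$. Their value-weighted measure $\nu$ has total mass $\bar\nu=W(l)-W(u)-z(0)$, and

$$
\nu[l,a)=\min\{W(l)-W(a),\ \bar\nu\}.
$$

The segments created so far earn

$$
A=\int_0^qk=R(u)+J(0)=R(x_0)-L(\psi(x_0))\le\pi. \tag{9}
$$

Since $z(0)=J(0)+K$, the second inequality in (6) is equivalent to $\pi-A\le\bar\nu$.

**Step 2: Reveal some spare consumers.** For $a\ge l$, define

$$
\tilde L(a)=\min\{L(a),\pi-A\}=\min\big\{\nu[l,a),\ \pi-\max\{M(a),A\}\big\}.
$$

This function is nondecreasing, vanishes at $l$, and equals $\pi-A$ for $a>u$.

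We claim that $\tilde L(b)-\tilde L(a)\le\nu[a,b)$ whenever $l\le a<b$. By the second expression for $\tilde L$, it suffices to show

$$
R(y)\le\max\{M(b),A\}+\nu[a,b)\qquad\text{for } y\in[a,u],\ y<b.
$$

If $\nu[b,\infty)>0$, then $b<u$ and no anchor lies below $b$, so $R(y)\le R(b)+\nu[y,b)$. If $\nu[b,\infty)=0$, then price $y$ earns at most $A$ from the segments of Step 1 and at most $\nu[y,b)$ from spare consumers. This proves the claim.

Consequently there is a measure $\rho\le\nu$ of total mass $\pi-A$ with $\rho[l,a)=\tilde L(a)$. Select spare consumers with value-weighted measure $\rho$, place them in separate segments according to value, and charge each her value. We call these segments *revealed*.

Total profit is now $\pi$. Consumer surplus is $C(u)+\int_0^q(u-p)=C(u)+K$.

**Step 3: Assign the high consumers.** One assignment must control all upward moves of the band at once. For $x\ge u$, define

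$$
G(x)=\int_0^q\min\{x,k(t)\}\,dt,\qquad B(x)=\sup_{u\le y\le x}\big(R(y)-G(y)\big).
$$

Let $\tau(x)$ be the length of $\{t:k(t)>x\}$, and let $N(x)=\int_{k(t)\le x}k(t)\,dt$. By (7) and the definition of $J$,

$$
G(x)=x\tau(x)+N(x)=R(u)+\tau(x)(x-u)+J(\tau(x))\ge H(x).
$$

Thus $R(y)-G(y)\le L(\psi(y))$ for all $y\ge u$.

We also have $R(y)-G(y)\le\pi-A$. For $y\ge x_0$ this holds because $G(y)=A$. For $y<x_0$ it holds because $L(\psi(y))\le L(\psi(x_0))=R(x_0)-A$, by (9). Since $L$ is nondecreasing, the two bounds give

$$
B(x)\le\tilde L(\psi(x)). \tag{10}
$$

The function $B$ is nondecreasing, with $B(u)=0$. It is Lipschitz, because $G$ is nondecreasing and $R(y)-R(x)\le q(y-x)$ for $y>x$. As $y\downarrow x$,

$$
R(y)\le\frac yx\big(G(x)+B(x)\big),\qquad G(y)=G(x)+\tau(x)(y-x)+o(y-x).
$$

Subtracting shows that $B'(x)\le(N(x)+B(x))/x$ almost everywhere. We can therefore write

$$
B'=\beta\,(N+B),\qquad 0\le\beta(x)\le1/x, \tag{11}
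$$

with $\beta$ measurable. Define

$$
b_t(x)=k(t)\exp\Big(\int_{k(t)}^{\max\{x,k(t)\}}\beta(y)\,dy\Big).
$$

Then $b_t(x)$ is nondecreasing in $x$, and $b_t(x)/x$ is nonincreasing. The function $D(x)=\int_0^q(b_t(x)-k(t))\,dt$ satisfies $D(u)=0$ and $D'=\beta(N+D)$ almost everywhere. Uniqueness for the linear equation (11) gives $D=B$. Hence

$$
\int_0^qb_t(x)\,dt=A+B(x),\qquad \int_0^q\min\{x,b_t(x)\}\,dt=G(x)+B(x)\ge R(x). \tag{12}
$$

Let $\hat\mu_t$ be the probability measure on $[u,\infty]$ with tail $\min\{1,b_t(x)/x\}$. By (12), Lemma A.1 applies to these measures and to $F$ restricted to $[u,\infty)$. It assigns a unit mass of high consumers to each segment $t$ so that

$$
R_t(y)\le b_t(y)\qquad\text{for all }y\ge u. \tag{13}
$$

**Step 4: Hide everyone else.** Apply Lemma A.2 to the remaining consumers. For $y<l$, condition (5) reads $R(y)\le\pi$, which holds.

Now let $y\ge l$, and suppose a positive mass of remaining consumers has value at least $y$. These consumers are spare, so $y<u$ and $p(t)\ge y$ for all $t$. The left side of (5) is then $R(y)$, and the right side is

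$$
A+\rho[y,\infty)=\pi-\tilde L(y)\ge M(y)\ge R(y).
$$

So the lemma applies. The added consumers do not buy, and neither surplus changes.

**Step 5: Verify optimality.** Every segment now satisfies $R_\sigma(y)\le R_\sigma(\max\{y,p_\sigma\})$. The profit from any band $[a,x]$ with $x=\varphi(a)$ is therefore at most

$$
U(a)=\int\max_{a\le y\le x}R_\sigma(\max\{y,p_\sigma\})\,m(d\sigma).
$$

If $a\le l$, then $x\le u$. No price in $[p_\sigma,u]$ earns more than $p_\sigma$ in any segment, so $U(a)\le\pi$.

If $a>l$, segment $t$ contributes at most $b_t(x)$, by Step 1, (13), and the monotonicity of $b_t$. A revealed segment contributes zero if $p_\sigma<a$, and at most its original revenue otherwise. By (12) and (10),

$$
U(a)\le A+B(x)+\big(\pi-A-\tilde L(a)\big)\le\pi.
$$

The strategy is therefore optimal, and $(C(u)+K,\pi)$ is attainable with floor $l$.

**Step 6: Attain the other values of consumer surplus.** Remove the consumers with $V<l$, and split every segment by Lemma A.3. All prices remain in $[l,u]$, every consumer with $V\ge l$ now buys, and profit is still $\pi$.

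Put the removed consumers back using Lemma A.2, whose condition is again $R(y)\le\pi$. Property 2 of Lemma A.3 is preserved, so every band $[a,\varphi(a)]$ still earns at most $U(a)\le\pi$. This attains $(W(l)-\pi,\pi)$ with floor $l$.

Finally, divide the population into two parts independently of values, and use one of the two segmentations in each part. Floor $l$ is optimal in both parts, so it is optimal overall. Varying the sizes of the parts gives the whole interval in (3). ∎

### A.3 Proof of Theorem 4.2

By (3), an attainable outcome with floor $l$ and profit $\pi$ has $\pi^*\le\pi\le\Pi(l)$. The function $\Pi$ is upper semicontinuous and vanishes at infinity, so $l_\pi$ exists. Since $l\le l_\pi$, we get $\mathrm{CS}\ge C(\varphi(l_\pi))$.

Conversely, let $\pi\in[\pi^*,\max\Pi]$ and take $l=l_\pi$. For $x>u$ and $a=\psi(x)>l$,

$$
R(x)+W(a)-W(x)=\Pi(a)<\pi\le\Pi(l)=R(u)+W(l)-W(u).
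$$

Since $W(x)\le W(u)$, this gives $R(x)-R(u)<W(l)-W(a)$. We also have $M(a)\le R(u)+W(a)-W(x)$, and so

$$
R(x)-R(u)\le\Pi(a)-M(a)<\pi-M(a).
$$

Hence $J=0$ and $K(l,\pi)=0$. By Theorem 4.1, $(C(\varphi(l_\pi)),\pi)$ is attainable.

As $l_\pi$ is nonincreasing in $\pi$, both minima occur at $\pi=\pi^*$. Decreasing $\varphi$ weakly decreases $\Pi$, and therefore $l_{\pi^*}$ and $\bar u$. ∎

### A.4 Proof of Corollary 4.3

The concave function $\log x+\log S(x)$ is maximized at $p^*$. Thus $-1/p^*$ is a supergradient of $\log S$ there, and $S(x)\le S(p^*)e^{1-x/p^*}$ for all $x\ge0$. By (1),

$$
\Pi(yp^*)\le e\,\pi^*\big((1+y)e^{-y}-e^{-\gamma y}\big).
$$

The expression in parentheses is at least $e^{-1}$ at $y=1$ and tends to zero. Hence $\lambda\ge1$ exists and $\bar u\le\gamma\lambda p^*$. It follows that

$$
C(p^*)-C(\bar u)\le\int_{p^*}^{\gamma\lambda p^*}S(x)\,dx\le\big(1-e^{1-\gamma\lambda}\big)\pi^*.
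$$

For exponential distributions these bounds are equalities. Theorem 4.2 completes the proof. ∎

### A.5 Proof of Theorem 4.4

For either cap, the integral in (1) is at most $\eta$. An optimal floor has $\Pi(l)\ge\pi^*$, and so $R(l)\ge\pi^*-\eta$. Thus $l\to p^*$, uniformly over segmentations. As $l\to p^*$ and $\eta\to0$,

$$
\Pi(l)-\pi^*=(1+o(1))S(p^*)\eta-(1+o(1))\tfrac\kappa2(l-p^*)^2. \tag{14}
$$

Put $\Delta=\sqrt{2S(p^*)\eta/\kappa}$. By (14), $|l-p^*|\le(1+o(1))\Delta$. Consumer surplus lies between $C(\varphi(l))$ and $C(l)$, and $C'(p^*)=-S(p^*)$. This proves that consumer surplus cannot leave the stated range.

For attainment, fix $\theta\in(-1,1)$, and put $l=p^*+\theta\Delta$ and $u=\varphi(l)$. Reveal each value in $[l,u)$, and pool all other consumers in one segment. Charging revealed consumers their values and charging the pool $u$ gives consumer surplus $C(u)$ and profit

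$$
\Pi(l)=\pi^*+(1-\theta^2)S(p^*)\eta+o(\eta).
$$

We show that these prices are uniquely optimal for small $\eta$. Consider any strategy, and let $y$ be its price for the pool.

- If $y\le l$, every price exceeds $y$ by at most $\varphi(y)-y=O(\eta)$. The revealed consumers have mass $O(\eta)$. Profit is therefore at most $R(y)+O(\eta^2)<\Pi(l)$.
- If $l<y\le u$, profit is at most $yS(u)+W(l)-W(u)\le\Pi(l)$. Equality requires the stated prices almost surely.
- If $u<y\le\varphi(u)$, profit is at most $R(y)+W(\psi(y))-W(u)$. This function equals $\Pi(l)$ at $u$. Its derivative converges uniformly on the interval to $W'(p^*)=-S(p^*)<0$, so profit is below $\Pi(l)$.
- If $y>\varphi(u)$, no revealed consumer buys, and profit is at most $\pi^*$.

Finally, $C(u)=C(p^*)-\theta S(p^*)\Delta+o(\sqrt\eta)$. Letting $\theta\to\pm1$ gives both extremes.

Under perfect information, the optimal floor maximizes $\Pi$, and consumer surplus is $C(\varphi(l))$. By (1), the first-order condition reads $R'(l)=O(\eta)$. Hence $l=p^*+O(\eta)$, which gives the last claim. ∎

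### A.6 Proof of Theorem 4.5

For part 1, let $\bar l$ be the floor $l_{\pi^*}$ of the ratio cap, and put $\epsilon=(\gamma-1)\bar l$. The two caps have the same band at floor $\bar l$. At higher floors the difference band is contained in the ratio band, so its perfect-information profit is below $\pi^*$. The two caps therefore have the same $\bar u$, and by Theorem 4.2 the same guarantees.

Under any segmentation, an optimal floor for the ratio cap is at most $\bar l$. At such floors the ratio band is contained in the difference band, so the difference cap gives weakly higher profit.

For part 2, let the given strategy have floor $l$ and prices $P$, and put $\epsilon=(\gamma-1)l$. This strategy complies with the difference cap, so optimal profit does not fall. A difference band with floor above $l$ lies inside a ratio band and cannot improve on the given strategy. Hence some optimal strategy under the difference cap has floor $a\le l$. Let $P'$ be its prices.

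Wherever $P<P'$, we have $a\le l\le P<P'\le a+\epsilon\le\gamma l$. Both prices then lie in both bands, so they earn the same revenue in almost every such segment. Thus $\min\{P,P'\}$ is also optimal under the difference cap, and it never exceeds $P$. ∎
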